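# Reinforcement Learning with Unknown Symbolic Reward Machines: A Reduction to Supervised Learning via Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic Reward Machines (SRMs) describe non-Markovian rewards through guards on raw observations, so they need no labeling function. The existing learning algorithm for SRMs solves a growing sequence of constraint problems and has no bound on its running time.

We propose RSRM, which reduces reinforcement learning with an unknown SRM to two supervised problems: classifying single observations by guards, and estimating one step of the dynamics. RSRM assumes bounded transition densities and a simulator that can save and restore snapshots. If both supervised problems can be solved in polynomial time, RSRM runs in time polynomial in the size of the SRM, the horizon, the density bound and a coverage constant. Its policy is nearly as good as every policy that the given exploration covers. This applies to arbitrary linear arithmetic guards in any fixed dimension, under unknown Lipschitz dynamics with Gaussian noise. We also show that learnable guards and coverage are necessary. If local pseudorandom generators with polynomial stretch exist, neither the snapshots nor the density bound can be dropped.

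## 1 Introduction

Many tasks in Reinforcement Learning (RL) reward an observation only if certain other observations came before it. Reward Machines [23] store this progress in a finite automaton. The automaton reads labels, and someone has to write the function that computes them.

Krug and Neider [12] remove this requirement with Symbolic Reward Machines (SRMs), whose transitions carry formulas over the observation. Their algorithm LSRM infers the states and the formulas together with an SMT solver. Their convergence results hold in the limit and bound neither the experience nor the solver time. They also assume that every state sequence recurs infinitely often, which is impossible under continuous noise. This leaves open when an agent can learn such a task efficiently.

Continuous observations obstruct the usual approach from automata learning. To compare two histories, one appends the same suffix to both. In a continuous stochastic environment, the agent can neither choose a suffix nor see one twice. Comparing expected returns does not work either, since they depend on the agent's position as well as on the SRM state.

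We propose RSRM (Reconciliation for SRMs), which avoids this comparison. It needs three properties of the setting.

1. **Snapshots.** During training, the agent can save and restore the environment. It cannot inspect the SRM state inside a snapshot.
2. **Bounded densities.** All transition densities are at most $\kappa$ with respect to a common distribution that the agent can sample.
3. **Coverage.** The policies we compete with visit each pair of SRM state and next observation at most $C$ times as often as a given exploration procedure.

RSRM also takes a learner for the guards and a learner for the one-step dynamics. If both run in polynomial time, it finds a policy within $\varepsilon$ of every covered policy. Its running time is polynomial in the size of the SRM, the horizon, the number of actions, $\kappa$, $C$ and $1/\varepsilon$ (Theorem 1).

The transition graph of the SRM is arbitrary, rewards may be delayed to the last step, and different SRM states need not be statistically separated. The guard learner only has to handle noise-free examples. This matters because boxes are easy to learn from such examples, whereas agnostic learning is believed to be hard even for conjunctions [6].

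The main step produces noise-free examples although the guards are never observed. We attach a predictor to each snapshot and update these predictors until snapshots that took the same SRM transition nearly agree wherever their possible futures overlap. The predictors need not be pointwise correct. After random rounding, their values still depend only on the hidden transition, so they are valid labels for the guard learner.

There is further related work on learning non-Markovian rewards. JIRP [25] and methods based on Angluin's algorithm [1, 7] use a labeling function. Shehab et al. [22] infer the machine and its labels from an expert policy, using a SAT solver and a finite state space. Ronca and De Giacomo [18] obtain polynomial bounds for finite observation sets in terms of a distinguishability parameter. Learning algorithms based on conditional samples [13, 14] also treat finite alphabets.

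The closest result in automata theory is due to Argyros and D'Antoni [2]. They reduce the learning of symbolic automata to the learning of their predicates, using membership and equivalence queries. Neither kind of query is available here.

The closest results in RL also use resets. Mhammedi et al. [15] assume the same density bound, called pushforward coverability (see also [24]), and an optimization oracle for a class of value functions. For SRMs, that oracle would have to fit an entire automaton. Krishnamurthy et al. [11] obtain polynomial sample bounds with a search over the policy class. Rohatgi and Foster [17] reduce RL in Block MDPs to regression. There, the current observation determines the hidden state, which is not the case for an SRM.

We use several known ideas. The update in Lemma 1 adapts the reconciliation procedure of Roth et al. [19], which builds on multicalibration [10]. They reconcile two predictors on one distribution. We reconcile many predictors on different distributions, without knowing which of them share a target. Our backward policy construction draws on policy search by dynamic programming [3], point-based value iteration [16] and Rust's sampling of states [20].

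## 2 Preliminaries

In this section, we define the environment, the agent's access to it, and the two supervised learners.

**Definition 1 (Bounded environment).** An environment consists of a state space $S\subseteq\mathbb R^d$, an initial state $s_I$, a finite action set $A$ and a transition kernel. It is *$\kappa$-bounded* with respect to a probability measure $\nu$ on $S$ if every transition has a density $p(\cdot\mid s,a)\le\kappa$ with respect to $\nu$.

We assume that the agent can sample from $\nu$. Every finite environment is $|S|$-bounded with respect to the uniform distribution. If all transitions are mixtures of $k$ fixed distributions, the environment is $k$-bounded with respect to their average, in any dimension. No continuity is required. All sets and functions are measurable.

**Definition 2 (SRM [12]).** An SRM has a finite state set $Q$, an initial state $q_0$ and finitely many transitions. Each transition has a source, a target, a guard $\varphi\subseteq S$ and a reward in $[0,1]$. The guards leaving each state partition $S$. We write $\delta(q,s)$ and $\sigma(q,s)$ for the target and reward of the transition that $s$ enables in $q$.

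Let $n$ be a known bound on the number of transitions, so $|Q|\le n$. An SRM is *over* a class $\mathcal G$ of sets if every union of guards leaving one state belongs to $\mathcal G$.

A trajectory starts in $s_0=s_I$. After action $a_{t-1}$, the agent observes $s_t$ and $r_t=\sigma(q_{t-1},s_t)$, and the hidden SRM state becomes $q_t=\delta(q_{t-1},s_t)$. A policy $\pi$ may be randomized and may depend on the whole history. Its value for horizon $H$ is

$$J(\pi)=\frac1H\,\mathbb E_\pi\sum_{t=1}^H r_t .$$

**Definition 3 (Snapshots and coverage).** A *snapshot* is a saved copy of a configuration $(q,s)$ that has been reached. The agent sees only $s$. It may restore the snapshot repeatedly and continue for any number of steps, with fresh randomness each time.

An *anchor* $b=(u_b,s_b,a_b)$ is a snapshot with hidden SRM state $u_b$, together with an action. We write $p_b=p(\cdot\mid s_b,a_b)$. An *exploration distribution* $\mu$ is a distribution of anchors that the agent can sample.

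Let $d^\mu$ be the law of $(u_b,z)$ for $b\sim\mu$ and $z\sim p_b$. Let $d^\pi$ be the law of $(q_{t-1},s_t)$ under $\pi$, for uniform $t\in\{1,\dots,H\}$. The policy $\pi$ is *$C$-covered* if $d^\pi\le C\,d^\mu$.

For example, $\mu$ may stop a long random walk at a random time. If, in a finite environment, every attainable pair has $d^\mu$-probability at least $1/C$, then all policies are $C$-covered. Alternatively, $\mu$ may stop a demonstrator at a uniform time in $\{0,\dots,H-1\}$ and record its action. The demonstrator is then $1$-covered.

For a kernel $\hat p$, let $\Delta(s,a)$ be the total variation distance between $\hat p(\cdot\mid s,a)$ and $p(\cdot\mid s,a)$.

**Definition 4 (Supervised learners).** Both learners receive $\alpha,\beta\in(0,1)$ and succeed with probability at least $1-\beta$.

- A *guard learner* for $\mathcal G$ receives independent points from any distribution on $S$, labeled by some $G\in\mathcal G$. It returns a classifier with error at most $\alpha$.
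- A *model learner* for a family of $\kappa$-bounded kernels receives independent transitions $(s,a,s')$ of a kernel in the family, where $(s,a)$ has any distribution $\rho$. It returns a $\kappa$-bounded kernel $\hat p$ with $\mathbb E_\rho\Delta\le\alpha$.

A learner is *efficient* if it runs in time polynomial in $1/\alpha$ and $1/\beta$, and its classifier or density can be evaluated in such time.

An efficient guard learner is an ordinary PAC learner. We may assume that its dependence on the confidence is polynomial in $\log(1/\beta)$ [9]. We enforce its time bounds on all inputs.

Throughout, polynomials may also depend on the size parameters of the two learners, such as the dimension and the length of the guards. A simulator step, a sample from $\mu$ or $\nu$, and an elementary operation on reals each take unit time.

## 3 Learning from Snapshots

In this section, we fix an anchor and learn the expected result of an experiment as a function of the next observation $x$. This function depends on $x$ both through the guard that $x$ satisfies and through the dynamics that start at $x$. We have to separate these two effects.

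### 3.1 Reconciling Predictors

**Lemma 1 (Reconciliation).** *Let $w_1,\dots,w_M$ be evaluable probability densities on a probability space $(Z,\lambda)$, and let $f_1,\dots,f_M\colon Z\to[0,1]$ be unknown. Suppose that for each $i$ we can draw independent pairs $(z,y)\in Z\times[0,1]$ with $z\sim w_i$ and $\mathbb E[y\mid z]=f_i(z)$.*

*With $\mathrm{poly}(M,1/\eta,\log(1/\beta))$ samples and operations, we can compute $g_1,\dots,g_M\colon Z\to[0,1]$ such that, with probability at least $1-\beta$,*

$$\Big|\int w_i\,(f_i-g_i)\,d\lambda\Big|\le3\eta\quad\text{for all } i, \tag{1}$$

$$\int\min(w_i,w_j)\,|g_i-g_j|\,d\lambda\le6\eta\quad\text{whenever } f_i=f_j. \tag{2}$$

*Proof.* Start with $g_i=0$. The *tests* for index $i$ are the constant $1$ and the functions

$$v_{ij}=\frac{\min(w_i,w_j)}{w_i}\,\operatorname{sgn}(g_i-g_j),$$

set to zero where $w_i=0$. All tests take values in $[-1,1]$.

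In each round, use fresh samples to estimate

$$\mathbb E\big[v(z)(y-g_i(z))\big]=\int w_i\,v\,(f_i-g_i)\,d\lambda$$

within $\eta$, for every $i$ and each of its current tests $v$. Stop if all estimates have absolute value at most $2\eta$. Otherwise, choose a larger one and, if it is negative, replace $v$ by $-v$. Then replace $g_i$ by $g_i+\eta v$, clipped to $[0,1]$.

If the estimates are accurate, the chosen integral exceeds $\eta$. The update therefore lowers

$$\sum_i\int w_i\,(f_i-g_i)^2\,d\lambda$$

by at least $2\eta^2-\eta^2=\eta^2$. This sum starts at no more than $M$, so there are at most $M/\eta^2$ updates. We impose this limit in any case. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability $1-\beta$.

On termination, every tested integral has absolute value at most $3\eta$. The constant test gives (1). If $f_i=f_j$, then

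$$\int\min(w_i,w_j)|g_i-g_j|\,d\lambda=\int w_iv_{ij}(g_i-f_i)\,d\lambda+\int w_jv_{ji}(g_j-f_j)\,d\lambda\le6\eta .$$

To evaluate all $g_i$ at a point, replay the updates at that point. ∎

The procedure never has to decide which of the $f_i$ are equal.

### 3.2 Regression with a Guard Learner

Fix an anchor $b$. Executing it yields an observation $x\sim p_b$, its reward and a new snapshot. Let $\varphi(x)$ be the guard of $u_b$ that contains $x$.

**Definition 5 (Experiment).** An *experiment* is a procedure that starts from this new snapshot and returns an outcome $z\in Z$ and a result $y\in[0,1]$. The law $P_x$ of $z$ may depend arbitrarily on $x$. The result is drawn from a law $Y(\cdot\mid\varphi(x),z)$, defined for every guard and every $z\in Z$. We write $W(x)=\mathbb E[y\mid x]$.

**Lemma 2 (Regression).** *Suppose that the SRM is over a class with an efficient guard learner. Consider an experiment, a sampleable probability measure $\lambda$ on $Z$, and evaluable probability densities $w(x,\cdot)\le\Lambda$ with respect to $\lambda$. For $\gamma,\beta\in(0,1)$, there is a tolerance $\zeta\ge1/\mathrm{poly}(n,\Lambda,1/\gamma,1/\beta)$ with the following property. If*

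$$\mathbb E_{x\sim p_b}\,\mathrm{TV}\big(P_x,w(x,\cdot)\big)\le\zeta,$$

*then with probability at least $1-\beta$ we can compute $\hat W\colon S\to[0,1]$ such that*

$$\mathbb E_{x\sim p_b}|\hat W(x)-W(x)|\le\gamma .$$

*This takes $\mathrm{poly}(n,\Lambda,1/\gamma,1/\beta)$ experiments, evaluations of $w$ and further operations. Evaluating $\hat W(x)$ requires only polynomially many learned classifiers and values $w(x,z_\ell)$ at stored outcomes $z_\ell$.*

*Proof.* Put $\alpha=\gamma/5$, $\beta'=\beta/7$ and $N=\lceil(\Lambda/(\alpha\beta'))^2\rceil$. Let $m_0$ be the sample size of the guard learner for error $\alpha/\Lambda$ and failure probability $\beta'/(N2^n)$. Let $M$ be the least integer with

$$M\ge\frac{8\Lambda}{\alpha}\Big(m_0+\ln\frac N{\beta'}\Big)\qquad\text{and}\qquad M\ge\frac{\Lambda^2}{\alpha^2}\Big(nN+\ln\frac1{\beta'}\Big).$$

Put $\eta=\min\{\alpha/3,\ \beta'/(3NM^2)\}$. Note that $\Lambda\ge1$. The procedure has four steps.

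1. Execute the anchor $M$ times, obtaining $x_1,\dots,x_M$ and their snapshots. Apply Lemma 1 to the experiments at these snapshots, with $w_i=w(x_i,\cdot)$ and parameters $\eta,\beta'$.
2. Independently draw $N$ triples $(z_\ell,\chi_\ell,\tau_\ell)$ from $\lambda\times\mathrm{Unif}[0,\Lambda]\times\mathrm{Unif}[0,1]$. Put $I_\ell(x)=\mathbf 1[w(x,z_\ell)>\chi_\ell]$. We say that $\ell$ *accepts* $x$ if $I_\ell(x)=1$.
3. For each $\ell$, give each accepted $x_i$ the label $\mathbf 1[g_i(z_\ell)>\tau_\ell]$. Run the guard learner on the first $m_0$ accepted points to obtain $h_\ell$. If there are fewer, set $h_\ell=0$.
4. Return $\hat W(x)=\frac\Lambda N\sum_\ell I_\ell(x)h_\ell(x)$, clipped to $[0,1]$.

We first analyze the case in which $P_x$ has exactly the density $w(x,\cdot)$. Then (1) and (2) hold except with probability $\beta'$. Moreover, $\varphi(x_i)=\varphi(x_j)$ implies $f_i=f_j$.

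*The labels are noise-free.* Suppose that $\varphi(x_i)=\varphi(x_j)$. A random triple accepts both points and labels them differently with probability

$$\frac1\Lambda\int\min(w_i,w_j)\,|g_i-g_j|\,d\lambda\le6\eta .$$

There are at most $NM^2/2$ choices of $\ell$ and $\{i,j\}$. Hence, except with probability $\beta'$, this never happens. For each $\ell$, there is then a union $G_\ell$ of guards of $u_b$ that agrees with the labels of all accepted points. For $\mathbf G=(G_1,\dots,G_N)$, define

$$W_{\mathbf G}(x)=\frac\Lambda N\sum_{\ell}I_\ell(x)\,\mathbf 1[x\in G_\ell].$$

*The function $\hat W$ is close to $W_{\mathbf G}$.* The sets $G_\ell$ depend on the sample, so we treat all possible unions at once. Condition on the triples.

Suppose that $\ell$ accepts with probability at least $\alpha/\Lambda$. By the Chernoff bound, it accepts at least $m_0$ points except with probability $\beta'/N$. Given this, the first $m_0$ are independent samples from $p_b$ conditioned on acceptance. There are at most $2^n$ unions of guards. Except with probability $\beta'/N$ over these points and its own coins, the learner succeeds for every one of these labelings.

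Thus, except with total probability $2\beta'$,

$$\Pr_{x\sim p_b}\big[I_\ell(x)=1,\ h_\ell(x)\ne\mathbf 1[x\in G_\ell]\big]\le\alpha/\Lambda$$

for all such $\ell$. For the remaining $\ell$, this inequality is trivial. Before clipping, we therefore have $\mathbb E|\hat W-W_{\mathbf G}|\le\alpha$.

*The function $W_{\mathbf G}$ fits the sample.* Define

$$X_i=\frac\Lambda N\sum_\ell I_\ell(x_i)\,\mathbf 1[g_i(z_\ell)>\tau_\ell].$$

Given Step 1, this is an average of $N$ independent variables in $[0,\Lambda]$ with mean $\int w_ig_i\,d\lambda$. Its expected absolute deviation is at most $\Lambda/\sqrt N\le\alpha\beta'$. By Markov's inequality, the deviation averaged over $i$ is at most $\alpha$, except with probability $\beta'$. Since $X_i=W_{\mathbf G}(x_i)$ and $W(x_i)=\int w_if_i\,d\lambda$, inequality (1) gives

$$\frac1M\sum_i|W_{\mathbf G}(x_i)-W(x_i)|\le2\alpha .$$

*The fit generalizes.* Given the triples, there are at most $2^{nN}$ possible functions $W_{\mathbf G}$, and $|W_{\mathbf G}-W|\le\Lambda$. By Hoeffding's inequality and a union bound, none has an expected error exceeding its sample error by more than $\alpha$, except with probability $\beta'$. Hence $\mathbb E|W_{\mathbf G}-W|\le3\alpha$.

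Clipping cannot increase the error. Altogether, $\mathbb E|\hat W-W|\le4\alpha$, except with probability $6\beta'$.

*Inexact densities.* Let $N_{\rm exp}$ bound the number of experiments, and set $\zeta=\min\{\alpha,\ \beta'/(MN_{\rm exp})\}$. Consider the ideal experiment that draws $z$ from $w(x,\cdot)$ and then uses the same law $Y$. The analysis above applies to it.

We can couple the real and ideal runs so that they differ with probability at most

$$N_{\rm exp}\sum_i\mathbb E\,\mathrm{TV}\big(P_{x_i},w(x_i,\cdot)\big)\le\beta'.$$

Their target functions differ by at most $\zeta\le\alpha$ in expectation. This gives error $5\alpha=\gamma$ and failure probability $7\beta'=\beta$. ∎

## 4 Learning Policies for Unknown SRMs

RSRM builds a controller backward in time from a fixed list $B$ of anchors. The list contains the $|A|$ *start anchors* $(q_0,s_I,a)$ and $K_0$ independent samples from $\mu$. Put $K=K_0+|A|$.

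Given a learned model $\hat p$ and a threshold $\theta$, the *region* of an anchor $b$ is

$$S_b=\{z:\hat p(z\mid s_b,a_b)\ge\theta\}.$$

### 4.1 The Controller

A *mode* is a pair $m=(b,a)\in B\times A$, so there are $L=K|A|$ modes. The controller consists of two families of functions:

- selectors $\mathrm{sel}_{t,c}\colon S\to B\times A$, which give the mode that anchor $c$ recommends at time $t$; and
- scores $\hat T_{t,b,a,c}\colon S\to[0,1]$, which estimate the loss from following the recommendations of $c$ after mode $(b,a)$.

Suppose that the controller has observed $s_t=x$ and is in mode $(b,a)$. It plays $a$ and, if $t<H$, observes $s_{t+1}=z$. Among the anchors $c$ with $z\in S_c$, it chooses one that minimizes $\hat T_{t,b,a,c}(x)$. Ties are broken by a fixed order, and if there is no such anchor it chooses the first in $B$. Its next mode is $\mathrm{sel}_{t+1,c}(z)$.

Between observations, the controller only has to store the time, an action and a ranking of the anchors. It is therefore a finite symbolic machine with polynomially many bits of memory. It reads no rewards and needs no snapshots when it runs.

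Let $V_{t,m}(q,x)$ be the expectation of $(r_t+\dots+r_H)/H$ if $q_{t-1}=q$, $s_t=x$ and the controller is in mode $m$ at time $t$. This is defined for all $q$, $x$ and $m$. We define the best value, the regret of a recommendation, and the true score by

$$\begin{aligned}
\bar V_t(q,x)&=\max_mV_{t,m}(q,x),\\
R_{t,c}(q,x)&=\bar V_t(q,x)-V_{t,\mathrm{sel}_{t,c}(x)}(q,x),\\
T_{t,b,a,c}(x)&=\int_{S_c}p(z\mid x,a)\,R_{t+1,c}\big(\delta(u_b,x),z\big)\,d\nu(z).
\end{aligned}$$

All three take values in $[0,1]$.

### 4.2 The Algorithm

For accuracy $\varepsilon\in(0,1)$ and failure probability $\beta\in(0,1)$, RSRM uses

$$\theta=\frac{\varepsilon}{6HC},\qquad K_0=\Big\lceil\frac{4n\kappa}{\theta\beta}\Big\rceil,\qquad\gamma=\frac{\varepsilon\theta}{30HK^2L\kappa},\qquad\beta_0=\frac{\beta}{8HKL+4}.$$

Every call to Lemma 2 has the parameters $\Lambda=\kappa L$, $\gamma$ and $\beta_0$. Let $\zeta$ be the resulting tolerance, and put $\zeta_0=\beta\min(\gamma,\zeta)/(16L)$.

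The model is trained on the following distribution $\rho$. With equal probabilities, draw $b$ from $\mu$ or uniformly from the start anchors. Then, with equal probabilities, output $(s_b,a_b)$ or a pair $(x,a)$ with $x\sim p_b$ and uniform $a$.

**Algorithm 1: RSRM**

1. Learn $\hat p$ on $\rho$ with accuracy $\zeta_0$ and failure probability $\beta/4$.
2. Draw the anchors $B$.
3. For $t=H,\dots,1$:
   - (a) If $t<H$, apply Lemma 2 at $b$ to learn $\hat T_{t,b,a,c}$, for all $b,a,c$.
   - (b) Apply Lemma 2 at $c$ to learn an estimate $\hat V_{t,c,m}$ of $V_{t,m}(u_c,\cdot)$, for all $c,m$.
   - (c) Set $\mathrm{sel}_{t,c}(x)=\arg\max_m\hat V_{t,c,m}(x)$.
4. For each start anchor $c$, consider the policy that plays $a_c$ and continues in mode $\mathrm{sel}_{1,c}(s_1)$. Estimate all their values within $\gamma$, with total failure probability $\beta_0$. Return the policy $\hat\pi$ with the largest estimate.

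It remains to specify the experiments in Step 3.

**Experiment for the scores.** After observing $x$, play $a$, observe the outcome $z$ and take a snapshot. From there, run every mode $m$ of time $t+1$ a total of $\lceil(L/\gamma)^2\rceil$ times. Let $\tilde V_m$ be the average of $(r_{t+1}+\dots+r_H)/H$ over its runs. Return

$$y=\mathbf 1[z\in S_c]\Big(\max_m\tilde V_m-\tilde V_{\mathrm{sel}_{t+1,c}(z)}\Big).$$

Given $z$, the law of $y$ depends on $x$ only through $\delta(u_b,x)$, as Definition 5 requires. We use $\lambda=\nu$ and $w(x,z)=\hat p(z\mid x,a)$. Each $\tilde V_m$ has expected absolute error at most $\gamma/(2L)$. Hence $\mathbb E[y\mid x]$ is within $\gamma$ of $T_{t,b,a,c}(x)$.

**Experiment for the values.** After observing $x$, run the controller from time $t$ in mode $m=(b,a)$, and return $y=(r_t+\dots+r_H)/H$. For $t<H$, the outcome is the pair $(z,m')$ of the next observation and the next mode. The guard of $x$ determines $r_t$ and the next SRM state. Together with $(z,m')$, it therefore determines the law of $y$. We use $\lambda=\nu\times\mathrm{Unif}(B\times A)$ and

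$$w\big(x,(z,m')\big)=L\,\hat p(z\mid x,a)\,\mathbf 1[\text{the mode that follows } m \text{ on } x,z \text{ is } m'].$$

For $t=H$, the outcome space is a single point and $w=1$.

In both experiments, $w\le\kappa L$ and $\mathrm{TV}(P_x,w(x,\cdot))\le\Delta(x,a)$. All results come from fresh runs of the controller built so far. For this reason, the same accuracy $\gamma$ suffices at every time step.

### 4.3 RSRM Convergence

**Theorem 1 (Polynomial-time convergence).** *Let the SRM be over a class with an efficient guard learner. Let the environment belong to a family of $\kappa$-bounded kernels with an efficient model learner. Given snapshots and samples from $\mu$ and $\nu$, RSRM runs in time*

$$\mathrm{poly}(n,H,|A|,\kappa,C,1/\varepsilon,1/\beta).$$

*Its policy $\hat\pi$ takes polynomial time per step. With probability at least $1-\beta$,*

$$J(\hat\pi)\ge J(\pi)-\varepsilon\qquad\text{for every } C\text{-covered policy }\pi .$$

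*Proof.* We first bound the running time and then prove the guarantee in four parts.

*Running time.* There are at most $2HKL$ calls to Lemma 2. Evaluating a score requires only $\hat p$ and learned classifiers. Evaluating $\hat V_{t,c,m}(x)$ also requires the scores of time $t$ at $x$, and the selectors of time $t+1$ at its stored outcomes. We tabulate these selector values when we construct $\hat V_{t,c,m}$. No evaluation then recurses into a later time step. Controller steps, experiments and evaluations of $w$ all take polynomial time.

*Part 1: the learned functions are accurate.* Except with probability $\beta/4$, we have $\mathbb E_\rho\Delta\le\zeta_0$. Fix such a model and define

$$\mathrm{err}(b)=\Delta(s_b,a_b)+\sum_{a}\mathbb E_{x\sim p_b}\Delta(x,a).$$

The definition of $\rho$ gives $\mathbb E\sum_{b\in B}\mathrm{err}(b)\le4L\zeta_0$. By Markov's inequality, all anchors satisfy $\mathrm{err}(b)\le\min(\gamma,\zeta)$, except with probability $\beta/4$.

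Lemma 2 then applies to every call, conditionally on all earlier calls. Except with a further probability $\beta/4$, Step 4 is accurate and, for all indices,

$$\mathbb E_{p_b}\big|\hat T_{t,b,a,c}-T_{t,b,a,c}\big|\le2\gamma,\qquad\mathbb E_{p_c}\big|\hat V_{t,c,m}-V_{t,m}(u_c,\cdot)\big|\le\gamma. \tag{3}$$

Maximizing estimated values loses at most twice the largest estimation error. Therefore

$$\mathbb E_{z\sim p_c}R_{t,c}(u_c,z)\le2L\gamma. \tag{4}$$

These bounds transfer to other distributions. For $e\colon S\to[0,1]$ and any density $p'\le\kappa$, the definition of $S_b$ gives

$$\int_{S_b}p'e\,d\nu\le\frac\kappa\theta\int\hat p(z\mid s_b,a_b)\,e(z)\,d\nu(z)\le\frac\kappa\theta\big(\mathbb E_{p_b}e+\gamma\big). \tag{5}$$

Put $\xi=3L\kappa\gamma/\theta$. By (4) and (5), an anchor with the correct SRM state has a small true score:

$$u_c=\delta(u_b,x)\quad\Longrightarrow\quad T_{t,b,a,c}(x)\le\xi. \tag{6}$$

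Define $e_H=0$ and, for $t<H$,

$$e_t(x)=\sum_{b,a,c}\mathbf 1[x\in S_b]\,\big|\hat T_{t,b,a,c}(x)-T_{t,b,a,c}(x)\big|.$$

Under every policy $\pi$, the observation $s_t$ has density at most $\kappa$. Applying (3) and (5) to the $KL$ terms gives

$$\mathbb E_\pi\,e_t(s_t)\le K\xi. \tag{7}$$

*Part 2: the anchors cover the exploration.* Let

$$\mathrm{Cov}=\{(u_b,z):b\in B,\ z\in S_b\}.$$

Draw a fresh $b\sim\mu$ and $z\sim p_b$. Under the model, the complement of $S_b$ has probability at most $\theta$. Hence

$$\Pr[z\notin S_b]\le\theta+\mathbb E_\mu\Delta(s_b,a_b)\le\theta+4\zeta_0\le2\theta .$$

Put $\psi(q,z)=\Pr_{b\sim\mu}[u_b=q,\ z\in S_b]$. Since $p_b\le\kappa$,

$$\Pr\big[z\in S_b,\ (u_b,z)\notin\mathrm{Cov}\big]\le\kappa\sum_q\int\psi(q,z)\,\mathbf 1[(q,z)\notin\mathrm{Cov}]\,d\nu(z).$$

Over the choice of $B$, the right side has expectation at most

$$\kappa\sum_q\int\psi\,(1-\psi)^{K_0}\,d\nu\le\frac{n\kappa}{K_0}\le\frac{\theta\beta}4 .$$

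Except with probability $\beta/4$, it is thus at most $\theta$, and the complement of $\mathrm{Cov}$ has $d^\mu$-measure at most $3\theta$. We have now excluded events of total probability at most $\beta$.

Let $E_t$ be the event that $(q_{i-1},s_i)\in\mathrm{Cov}$ for all $i\le t$. Every $C$-covered policy satisfies

$$\Pr_\pi[\neg E_H]\le3HC\theta=\varepsilon/2. \tag{8}$$

*Part 3: a Bellman inequality.* Let $U_t=\bar V_t$ on $\mathrm{Cov}$ and $U_t=0$ elsewhere, and let $U_{H+1}=0$. We claim that for $(q,x)\in\mathrm{Cov}$, $q'=\delta(q,x)$ and every action $a$,

$$U_t(q,x)\ge\frac{\sigma(q,x)}H+\int p(z\mid x,a)\,U_{t+1}(q',z)\,d\nu(z)-K\big(\xi+2e_t(x)\big). \tag{9}$$

This is immediate for $t=H$. For $t<H$, choose $b\in B$ with $u_b=q$ and $x\in S_b$. Abbreviate $T_c=T_{t,b,a,c}(x)$ and $\hat T_c=\hat T_{t,b,a,c}(x)$. Let $c(z)$ be the anchor that mode $(b,a)$ chooses on the next observation $z$. Then

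$$U_t(q,x)\ge V_{t,(b,a)}(q,x)=\frac{\sigma(q,x)}H+\int p(z\mid x,a)\big[\bar V_{t+1}(q',z)-R_{t+1,c(z)}(q',z)\big]d\nu(z).$$

The bracket is nonnegative, so we may restrict the integral to those $z$ with $(q',z)\in\mathrm{Cov}$. For such $z$, some anchor $c^*$ has $u_{c^*}=q'$ and $z\in S_{c^*}$. The controller's rule and (6) then imply $z\in S_{c(z)}$ and

$$T_{c(z)}\le\hat T_{c(z)}+e_t(x)\le\hat T_{c^*}+e_t(x)\le\xi+2e_t(x).$$

Split the restricted integral of the regret according to the value of $c(z)$. The part belonging to $c$ is at most $T_c$. By the last display, every nonempty part is at most $\xi+2e_t(x)$. There are at most $K$ parts, which proves (9).

*Part 4: comparison with $\pi$.* Apply (9) to $(q_{t-1},s_t,a_t)$ along a trajectory of $\pi$, multiply by $\mathbf 1_{E_t}$ and take expectations. Since $U_{t+1}$ vanishes outside $\mathrm{Cov}$, inequality (7) yields

$$\mathbb E_\pi\big[\mathbf 1_{E_t}U_t(q_{t-1},s_t)\big]\ge\frac{\mathbb E_\pi[\mathbf 1_{E_t}r_t]}H+\mathbb E_\pi\big[\mathbf 1_{E_{t+1}}U_{t+1}(q_t,s_{t+1})\big]-3K^2\xi .$$

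Summing over $t$ gives

$$\mathbb E_\pi\bar V_1(q_0,s_1)\ge J(\pi)-\Pr_\pi[\neg E_H]-3HK^2\xi .$$

For some start anchor $c$, the left side is at most $\mathbb E_{z\sim p_c}\bar V_1(q_0,z)$. By (4), the corresponding policy in Step 4 is within $2L\gamma$ of this value. The final selection loses at most $2\gamma$ more. Using $2L\gamma+2\gamma\le2\xi$ and (8), we obtain

$$J(\hat\pi)\ge J(\pi)-\varepsilon/2-5HK^2\xi=J(\pi)-\varepsilon.\qquad∎$$

RSRM can also learn the outputs of the SRM along the trajectories of a fixed policy.

**Corollary 1 (Reward prediction).** *Assume the learners, the density bound and the snapshots of Theorem 1. Let $\pi_0(a\mid s)$ be an efficiently evaluable memoryless policy. In polynomial time and with probability at least $1-\beta$, we can learn a machine that reads only observations and outputs predictions $\hat r_t$ with*

$$\mathbb E_{\pi_0}\sum_{t=1}^H|\hat r_t-r_t|\le\varepsilon .$$

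*No coverage assumption is needed.*

*Proof.* The algorithm and its proof remain valid if each $r_t$ in the objective is replaced by a known function of $(r_t,a_t)$ with values in $[0,1]$. Indeed, a mode fixes its action, so both experiments still satisfy Definition 5, and (9) is proved for each action separately.

Use the $\kappa$-bounded kernel $\sum_a\pi_0(a\mid s)\,p(\cdot\mid s,a)$. We learn it by training $\hat p$ with actions from $\pi_0$ and averaging in the same way. The new actions are guesses $\hat r_t$ on a grid in $[0,1]$ of width at most $\varepsilon/(2H)$. They do not affect the dynamics and earn $1-|\hat r_t-r_t|$.

Let $\mu$ stop $\pi_0$ at a uniform time in $\{0,\dots,H-1\}$. Then every guessing policy is $1$-covered, and one of them has value at least $1-\varepsilon/(2H)$. Apply Theorem 1 with accuracy $\varepsilon/(2H)$, and recall that the controller reads no rewards. ∎

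## 5 Applications and Lower Bounds

In this section, we first supply the learners for the guards used in [12]. Afterwards, we examine the assumptions of Theorem 1.

### 5.1 Environments and Guards

**Corollary 2 (Linear real arithmetic).** *Fix the dimension $d$. Let*

$$s_{t+1}=F(\Pi s_t,a_t)+\mathcal N(0,\varsigma^2I),$$

*where $\Pi$ projects onto $[0,1]^d$ and $\varsigma\in(0,1]$ is known. Let $F\colon[0,1]^d\times A\to[0,1]^d$ be unknown, with a known Lipschitz bound in its first argument. Let the guards be arbitrary quantifier-free formulas of linear real arithmetic.*

*Given snapshots and $\mu$, the conclusion of Theorem 1 holds. The running time is polynomial in $n$, a bound on the length of the guards, the Lipschitz bound, $1/\varsigma$, $H$, $|A|$, $C$, $1/\varepsilon$ and $1/\beta$.*

*Proof.* Take the pointwise supremum of the Gaussian densities with mean in $[0,1]^d$. It is a product function with integral

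$$\kappa=\Big(1+\frac1{\varsigma\sqrt{2\pi}}\Big)^d.$$

Let $\nu$ be its normalization. Each coordinate of $\nu$ is a mixture of a uniform distribution and two Gaussian tails, so $\nu$ is sampleable.

Estimate $F$ by averaging over grid cells for each action and projecting onto the cube. In fixed dimension, this attains any inverse polynomial mean error in polynomial time, under every input distribution [8, Chapter 4]. The Gaussian kernel with the estimated mean is $\kappa$-bounded and satisfies $\Delta\le\|\hat F-F\|/\varsigma$. This is an efficient model learner.

Finally, a union of guards is a Boolean function of polynomially many halfspaces. In fixed dimension, such functions are PAC learnable in polynomial time [5]. ∎

The box templates of [12] can be handled in any dimension. The argument below is in the spirit of learning functions of a fixed number of terms [4].

**Corollary 3 (Box templates).** *Fix $k$. Suppose that the guards leaving each SRM state are Boolean combinations of $k$ axis-parallel boxes, which may depend on the state. Then there is a guard learner that is also polynomial in $d$. Thus Theorem 1 applies whenever its remaining assumptions hold.*

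*Proof.* Let $v_i(x)\le2d$ count the inequalities of box $i$ that $x$ violates. For $I\subseteq\{1,\dots,k\}$, let $y_I\in\{-1,1\}$ be the label of the points lying outside exactly the boxes in $I$, chosen arbitrarily if there are none. Put $\Gamma=2(4d)^k$ and

$$P(x)=\sum_Iy_I\,\Gamma^{|I|}\prod_{i\in I}v_i(x).$$

If $x$ lies outside exactly the boxes in $I$, only subsets of $I$ contribute. The term for $I$ has absolute value at least $\Gamma^{|I|}$, and the others total at most $\Gamma^{|I|}/2$. Hence $y_IP(x)\ge1/2$.

Expanding $P$ gives a signed sum of $(2d)^{O(k^2)}$ indicators of conjunctions of at most $k$ axis-parallel inequalities. Under every distribution, one such conjunction, its negation or a constant therefore has advantage $(2d)^{-O(k^2)}$ over guessing. Exhaustive search on a polynomial sample finds such a weak classifier. Boosting [21] turns this into an efficient PAC learner. ∎

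### 5.2 Lower Bounds

We use the following consequence of a theorem of Daniely and Vardi [6]. If local pseudorandom generators with polynomial stretch exist, then no polynomial-time algorithm learns deterministic finite automata (DFAs) with at most $N$ states to error $1/4$ from uniform labeled examples in $\{0,1\}^N$.

**Theorem 2 (Role of the assumptions).** *The following statements hold even if the kernel is known.*

1. *Let $\mathcal G$ contain $\emptyset$ and be closed under complement. Suppose that a known $G_0\in\mathcal G$ separates two known points other than $s_I$. If some algorithm achieves the conclusion of Theorem 1 for all SRMs over $\mathcal G$ and all $\nu$, then $\mathcal G$ has an efficient guard learner.*
2. *The dependence on $C$ cannot be replaced by a polynomial in $\log C$.*
3. *If the generators above exist, no algorithm that only runs episodes from the initial state achieves the conclusion, even for $\kappa=C=2$.*
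4. *If these generators exist, the dependence on $\kappa$ cannot be replaced by a polynomial in $\log\kappa$, even with snapshots and $C=2$.*

*In statements 2–4, each SRM state tests at most one threshold on one coordinate.*

*Proof.* In all four cases, let $A=\{0,1\}$. Let $\mu$ stop a run with uniform actions at a uniform time in $\{0,\dots,H-1\}$ and attach a uniform action.

(1) Let $x_0\notin G_0$ and $x_1\in G_0$ be the known points. We want to learn $G\in\mathcal G$ under a distribution $D$. We may assume that $D$ avoids $s_I$, $x_0$ and $x_1$, since the labels of three points can be memorized.

From $s_I$, the environment draws from $D$. From any other state, action $a$ leads to $x_a$. Let $\nu$ be the average of $D$ and the two point masses. Then all densities are known and take the values $0$ and $3$.

The SRM first stores $y=\mathbf 1[s_1\in G]$ and pays nothing. Afterwards, it pays $1$ exactly when $\mathbf 1[s_t\in G_0]=y$. For $H=2$, all policies are $2$-covered and $J(\pi)=\Pr[a_1=y]/2$. Labeled examples suffice to simulate the environment, its snapshots and $\nu$. An $\varepsilon$-optimal policy is thus a classifier with error at most $2\varepsilon$.

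(2) Let $s_t=a_{t-1}$, so $\kappa=2$, and let $H=N$. An SRM with $O(N)$ transitions pays only if the first $N$ observations spell a uniformly random secret word. All policies are $2^N$-covered. Each simulator step tests at most one word. Finding a policy within $1/(4H)$ of optimal with constant probability therefore takes $\Omega(2^N)$ steps.

(3) Let $s_t$ consist of a fresh uniform bit and the action $a_{t-1}$, so $\kappa=2$. The SRM runs the unknown DFA on the first $N$ bits. At time $H=N+1$, it pays $1$ exactly if the action equals the DFA's answer. All other rewards are zero. This takes $O(N^2)$ transitions.

The law of the SRM state and the fresh bit does not depend on the policy, so all policies are $2$-covered. Each episode can be simulated from one labeled example. A policy within $1/(4H)$ of optimal predicts the DFA with error at most $1/4$, contradicting [6].

(4) Modify the previous environment. The first coordinate of $s_1$ is a uniform $N$-bit binary fraction, and each later step maps this coordinate $x$ to $2x\bmod1$. The SRM reads a bit by testing $x\ge1/2$. Now $\kappa=2^{N+1}$, and all policies are still $2$-covered.

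After the first step, the dynamics are deterministic. One labeled example therefore simulates all continuations of a snapshot taken after that step. An algorithm polynomial in $\log\kappa$ would again learn the DFA in polynomial time. ∎

## 6 Conclusion

We showed that RL with an unknown SRM reduces in polynomial time to noise-free learning of its guards and estimation of the one-step dynamics. The reduction assumes snapshots and bounded transition densities, and it competes with all covered policies. For known dynamics and the guard classes of Theorem 2, polynomial-time RL in this setting is possible exactly when the guards are efficiently PAC learnable.

The result has limits. Its polynomial has a high degree, and the learned controller is not a minimal SRM. Deterministic continuous systems such as Mountain Car have no finite density bound unless noise is added. It remains open whether the model learner can be weakened, and whether one can efficiently learn a single reward predictor that is accurate for all covered policies at once.
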